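# Hierarchical Control of Autoregressive Language Models in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a language model toward a grammar requires, before every token, the probability that a hidden Markov model (HMM) completes the text validly within the remaining token budget. For a budget of $n$ tokens and a stack of height $h$, the algorithm of Scribner, Vergari and Belle spends $O(n^2h)$ multiplications per token. We study the cost of this task in bit operations, with guaranteed relative error. Every $LR(k)$ constraint can be steered in $\tilde O(\sqrt h)$ amortized time per token, hence in $\tilde O(n^{3/2})$ time overall. Every $LL(k)$ constraint can be steered in polylogarithmic amortized time per token when the HMM has positive parameters. Both algorithms are polynomial in the number of hidden states and in the number of digits of accuracy. For one fixed $LR(1)$ language, any exponent below $3/2$ would improve the best known algorithm for bounded monotone $(\max,+)$-convolution. Unless such an improvement exists, $LL$ and $LR$ constraints have different steering costs, although both are parsed in linear time.

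## 1 Introduction

Code and data written by a large language model (LLM) are useful only if they parse and end before the token limit. Masking illegal tokens keeps each prefix legal. Steering also weights each candidate token by the probability that the rest of the text will be legal and will fit, as estimated by an HMM distilled from the LLM.

Scribner, Vergari and Belle (2026) showed that this probability can be computed in polynomial time for deterministic pushdown automata (DPDAs), and so for $LR(k)$ grammars. Their method takes up to order $n^4$ multiplications over a generation, while the parser alone takes linear time. We ask how close steering can come to parsing.

Numerical precision is central to this question. The probabilities can be as small as $2^{-\Theta(n)}$, and their exact values can have $\Theta(n)$ digits each, so writing them all down exactly takes quadratic time. Floating-point Fourier transforms control the error only relative to the largest coefficient of a product, and steering may need an exponentially smaller one. We therefore count bit operations and require small relative error on every prefix, however unlikely it is under the HMM.

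For a fixed constraint and HMM, the results are as follows. Here $\tilde O$ hides powers of $\log(n/\varepsilon)$, where $\varepsilon$ is the relative error.

| Constraint | HMM | Total time for $n$ tokens |
|---|---|---|
| any $LR(k)$ language | any that terminates | $\tilde O(n^{3/2})$ (Theorem 1) |
| any $LL(k)$ language | positive | $\tilde O(n)$ (Theorem 2) |
| one $LR(1)$ language | uniform | as hard as bounded monotone $(\max,+)$-convolution (Theorem 3) |

The best bound we know of for that convolution problem is $\tilde O(n^{3/2})$. We know of no earlier subquadratic bound on the bit complexity of either of the first two rows.

## 2 Prior work

Zhang et al. (2023, 2024) generate from

$$p(x_{t+1}\mid x_{1:t},\alpha)\ \propto\ p_{\rm HMM}(\alpha\mid x_{1:t+1})\cdot p_{\rm LM}(x_{t+1}\mid x_{1:t}),$$

where the constraint $\alpha$ is given by a finite automaton.

Scribner et al. extend this rule to DPDAs. They cache the probability of popping each stack symbol in each number of tokens, using $O(n^3)$ multiplications. They then convolve cached entries along the stack, using $O(n^2h)$ per token. Their derivation fixes the length at $n$, and their experiments use $n$ as an upper bound. We treat the upper bound, which is the usual token limit.

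One can save the factor $h$ by storing a partial product for each suffix of the stack. Each push then still rewrites an array of length $n$, so the total remains at least quadratic. Similar products appear in the left-to-right random generator of Hickey and Cohen (1983), which uses $O(n^2\log^2 n)$ arithmetic operations.

## 3 Automata, grammars and token budgets

**The model.** An HMM with hidden states $Z$ has an initial distribution and a matrix $T_a$ for each token $a\in\Sigma$. The entry $T_a[z,z']$ is the probability of emitting $a$ and moving from $z$ to $z'$. For a word $y$, let $T_y$ be the product of the matrices of its tokens. All parameters are rational, with a common denominator at most $2^\beta$. The HMM is *positive* if no $T_a$ has a zero entry, as happens under a softmax parametrization.

One token, $\mathtt{eos}$, ends the text. Let $\mu$ be an integer such that, from every state, $\mathtt{eos}$ occurs among the next $\mu$ tokens with probability at least $1/2$. Such a $\mu$ exists whenever the HMM terminates from every state, which we assume.

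**The task.** Every word of the constraint language ends with its only $\mathtt{eos}$. The event $\alpha$ says that the text is in this language and has at most $n$ tokens. Tokens arrive one at a time and may depend on earlier answers. To *steer* is to report, before $x_{t+1}$ arrives and for every $a\in\Sigma$, a floating-point number within a factor $e^{\pm\varepsilon}$ of $p(\alpha\mid x_{1:t}a)$. Here $\varepsilon\le1/2$, and the value is $0$ if the prefix has probability $0$.

Zeros are thus reported exactly. With accuracy $\varepsilon/2n$, every complete output receives its ideal steered probability within a factor $e^{\pm\varepsilon}$.

**Automata.** A DPDA $\mathcal A$ has states $Q$ and stack symbols $\Gamma$. It accepts by empty stack and reads nothing after $\mathtt{eos}$. Every $LR(k)$ language, followed by $\mathtt{eos}$, has such an automaton making $O(n)$ moves (Knuth, 1965; Aho and Ullman, 1972). For $\gamma\in\Gamma$, define a matrix of power series of dimension $d=|Q||Z|$ by

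$$M_\gamma[(q,z),(q',z')]=\sum_y T_y[z,z']\,X^{|y|}.$$

The sum is over the words $y$ that take state $q$ and stack $\gamma$ to state $q'$ and the empty stack. For a stack $W=\gamma_1\cdots\gamma_h$, written top first, put

$$M_W=M_{\gamma_1}\cdots M_{\gamma_h},\qquad V_W(m)=\sum_{j\le m}[X^j]\,M_W\mathbf 1 .$$

A run that empties $W$ splits uniquely into runs that remove its symbols, and each word has at most one such run. Suppose that reading $a$ after $x_{1:t}$ leads to the configuration $(q,W)$. Then

$$p(\alpha\mid x_{1:t}a)=\sum_z p(z\mid x_{1:t}a)\;V_W(n-t-1)[(q,z)].\tag1$$

**Grammars.** A grammar $\mathcal G$ is in Greibach form if each rule is $\gamma\to aU$, with $a$ a token and $U$ a string of nonterminals. Every $LL(k)$ language without the empty word has an $LL(k+1)$ grammar in this form (Rosenkrantz and Stearns, 1970). We assume that every nonterminal is used in deriving some word. Here $d=|Z|$, and $M_\gamma=\sum_yT_yX^{|y|}$ sums over the words derived from $\gamma$. We define $M_W$ and $V_W$ as before. Since $LL$ grammars are unambiguous,

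$$p(\alpha\mid x_{1:t}a)=\sum_W\sum_z p(z\mid x_{1:t}a)\;V_W(n-t-1)[z].\tag2$$

The outer sum has one term for each leftmost derivation of a form $x_{1:t}aW$, where $W$ is a string of nonterminals.

**Parameters.** Let $\ell\ge1$ be such that every nonzero entry of every $M_\gamma$ has a nonzero coefficient of degree at most $\ell$. That is, a symbol that can be removed between two given states can be removed within $\ell$ tokens. Let $s$ be the size of $\mathcal A$ or $\mathcal G$, plus $|\Sigma|+|Z|+\beta+\mu+\ell$. For a fixed constraint and HMM, $s$ is constant. All times below include preprocessing.

**Theorem 1.** *Suppose that $\mathcal A$ makes at most $N\ge n$ moves, and reaches stack height at most $h$, on inputs of at most $n$ tokens. Then steering takes expected total time*

$$N\sqrt h\cdot\mathrm{poly}(s,\log N,\log(1/\varepsilon)).$$

*The answers are always correct.*

**Theorem 2.** *For an $LL(k)$ grammar $\mathcal G$ in Greibach form and a positive HMM, steering takes deterministic total time*

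$$n\,|\mathcal G|^k\cdot\mathrm{poly}(s,k,\log n,\log(1/\varepsilon)).$$

## 4 Approximation of stack symbols by polynomials

We store each nonnegative series $f$ through its *cumulative sequence* $F(m)=\sum_{j\le m}f_j$. Any nonnegative nondecreasing array is of this form, with $f_i=F(i)-F(i-1)$ and $F(-1)=0$. For two such arrays, define

$$(F\star G)(m)=\sum_{i+j\le m}f_ig_j=\sum_{i\le m}f_i\,G(m-i)=\sum_{j\le m}g_j\,F(m-j).$$

This is the cumulative sequence of the product. The first expression gives

$$(F\star G)(m)\ge F(i)\,G(m-i)\qquad(0\le i\le m).\tag3$$

Say that an array has *error* $\eta$ if each entry is within a factor $e^{\pm\eta}$ of its true value. The other two expressions show that errors add under $\star$, provided that the approximating arrays are nondecreasing: replace $G$ first, and then $F$. Taking running maxima makes an approximation nondecreasing without increasing its error.

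**Truncation.** Put $\lambda=\beta\ell$. The first nonzero coefficient of an entry of $M_\gamma$ is at least $2^{-\lambda}$. A word counted in degree $j\ge1$ has no $\mathtt{eos}$ among its first $j-1$ tokens, so that coefficient is at most $2^{-\lfloor(j-1)/\mu\rfloor}$. Given $\eta>0$, set

$$D=\mu\bigl(\lambda+\lceil\log_2(4\mu/\eta)\rceil\bigr).$$

Then $D\ge\ell$, and the coefficients beyond degree $D$ sum to at most $\eta2^{-\lambda}/2$. Deleting them leaves the cumulative sequence unchanged up to $D$, and gives it error at most $\eta$ beyond $D$.

From now on $M_\gamma$ denotes this truncation. It is computed exactly in time $\mathrm{poly}(s,D)$ in Appendix A. Truncation contributes error at most $h\eta$ to a stack of height $h$.

For $|W|\le h$, the nonzero values of $V_W$ and of the cumulative entries of $M_W$ lie between $2^{-\lambda h}$ and $(d(2\mu+1))^h$. For the lower bound, take any contributing term and replace each factor by the first nonzero coefficient of the same entry. This cannot raise the degree. The upper bound holds because each entry of $M_\gamma$ has coefficient sum at most $2\mu+1$.

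**Multiplication.** An array $F$ has *gap* at most $\Delta$ if some concave function $\varphi$ satisfies $\log_2F\le\varphi\le\log_2F+\Delta$ wherever $F>0$. Restricting to an interval does not increase the gap. Perturbing entries by factors between $1/2$ and $2$ increases it by at most $2$.

**Lemma 1.** *Let $F,G$ be nonnegative nondecreasing arrays on $[0,L]$, with $O(P)$-bit mantissas and nonzero values in $[2^{-R},2^R]$. Assume $R\ge1$ and $P\ge\log_2((L+2)(R+2))$. Then $F\star G$ can be computed on $[0,L]$ with error $2^{-P}$:*

*(a) in expected time $(L+1)\sqrt R\cdot\mathrm{poly}(P)$, with an output that does not depend on the random choices;*

*(b) in time $(L+1)\cdot\mathrm{poly}(\Delta,P)$, if both arrays have gap at most $\Delta$.*

Part (a) is in substance due to Feng and Jin (2025). Part (b) follows ideas of van der Hoeven (2008) and of Bringmann and Cassis (2023). Appendix B proves both in the form we need.

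## 5 Inference over a changing stack

### 5.1 Windows

Consider a stack $W$, initially of height one and never higher than $h$, and a budget $m$. They undergo $N_0$ operations. Each operation is a push, a pop, a decrement of $m$, or a query for $V_W(m)$.

The idea is that a symbol at depth $2^j$ cannot be reached for $2^j$ operations. During that time only $O(D2^j)$ values from the stack below it matter.

For $0\le j\le J=\lceil\log_2N_0\rceil$, divide the operations into consecutive *$j$-epochs* of length $2^j$. At the start of a $j$-epoch, let $m_j$ be the budget. Let $W_j$ be the stack with its top $2^j$ symbols removed, or the empty stack if it has fewer. We store the *window*

$$V_{W_j}(m),\qquad m_j-4D2^j\le m\le m_j .$$

The stack $W_J$ is empty, so its window is $\mathbf 1$ for $m\ge0$ and $\mathbf 0$ otherwise.

When a $(j-1)$-epoch starts, at most $2^{j-1}$ operations of the enclosing $j$-epoch have passed. Hence $W_{j-1}=UW_j$ for a known string $U$ with $|U|\le2^j$, and $m_j-2^{j-1}\le m_{j-1}\le m_j$. We have

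$$V_{W_{j-1}}(m)=\sum_{i=0}^{D|U|}\bigl([X^i]M_U\bigr)\,V_{W_j}(m-i).\tag4$$

The smallest index that the new window needs on the right is at least

$$m_j-2^{j-1}-4D2^{j-1}-D2^j\ \ge\ m_j-4D2^j.$$

So the old window contains everything needed.

We compute the cumulative entries of $M_U$ by a balanced product tree. We then evaluate (4) by $d^2$ applications of $\star$, each to a cumulative entry of $M_U$ and an entry of the old window. If $U$ is empty, we simply copy. After each matrix product we take running maxima. A query is one more use of (4), with $U$ the top symbol and the window of $W_0$.

**Cost.** Starting a $(j-1)$-epoch applies $\star$ to arrays of total length $O(d^3D2^jj)$. There are $O(N_0/2^j)$ such epochs. The total length over all calls is therefore

$$O(d^3DN_0\log^2N_0),\tag5$$

and the remaining work is of the same order in floating-point operations.

**Error.** Choose the precision so that rounding an $M_\gamma$, or carrying out one matrix product, adds error at most $\eta$. The product tree for $U$ then has error at most $(2|U|-1)\eta$, so (4) adds at most $2|U|\eta$. The strings $U$ behind any one answer are disjoint parts of the current stack. Including truncation, each answer has error at most $3h\eta$.

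The probabilities $p(z\mid x_{1:t}a)$ come from the forward algorithm, which involves no subtraction. Taking $\eta$ to be a small constant times $\varepsilon/N_0$, with $P=O(\log(N_0s/\varepsilon))$, makes the error in (1) and (2) at most $\varepsilon$. Every stored array is then within a factor $2$ of the array it represents.

### 5.2 Deterministic pushdown automata

*Proof of Theorem 1.* Simulate $\mathcal A$ by pushes and pops, keeping $m=n-t-1$. When $\mathcal A$ is ready to read, apply each available transition, make the query required by (1), and undo the transition. We need not simulate the $\epsilon$-moves that follow a candidate token, because $M_W$ accounts for them.

This uses $N_0=O(sN)$ operations, with stack height at most $h+s$. By Section 4, Lemma 1(a) applies with $R=O((h+s)(\lambda+\log(2d\mu)))$. Multiplying (5) by $\sqrt R\cdot\mathrm{poly}(P)$ gives the bound. The answers do not depend on the random choices, so the bound holds for adaptively chosen tokens. ∎

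### 5.3 $LL(k)$ grammars

In an $LL$ parser, the way one stack symbol is completed does not restrict the way the next is completed. Two completions can therefore exchange their tails. This forces their length distribution to be nearly log-concave.

**Lemma 2.** *In the setting of Theorem 2, let $W$ have height $h\ge1$. Every entry of $V_W$ and every cumulative entry of $M_W$ has gap at most*

$$\Delta=D(\lambda+2+\log_2h)+2\beta+2+\log_2h.$$

The proof is in Appendix C.

*Proof of Theorem 2.* Step $i$ of a leftmost derivation emits $x_i$, and its rule is determined by $x_{1:i+k-1}$. So all derivations in (2) share their first $\max(0,t+1-k)$ steps. We keep the stack reached after those steps.

From that stack we try the at most $|\mathcal G|^k$ continuations of at most $k$ steps. For each one that emits the pending tokens followed by a candidate $a$, we make a query, and then we undo the steps. Once $x_{t+1}$ is known, and provided $t+1\ge k$, we commit to the common first step of the continuations that match it. If none matches, all later answers are zero.

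This uses $N_0=O(nk|\mathcal G|^{k+1})$ operations. Every argument of $\star$ approximates an interval of a sequence covered by Lemma 2, or of the step function of the empty stack. It therefore has gap at most $\Delta+2$. Lemma 1(b) and (5) give the bound. ∎

## 6 A lower bound

In *bounded monotone $(\max,+)$-convolution* we are given nondecreasing integer sequences $A_0,\dots,A_r$ and $B_0,\dots,B_r$ with values in $[0,r]$. We must find $C_m=\max_{i+j=m}(A_i+B_j)$ for all $m\le2r$. Negating and reversing the sequences gives the equivalent $(\min,+)$ problem. The best known time is $\tilde O(r^{3/2})$ (Chi et al., 2022; see Jin et al., 2026, for deterministic algorithms).

**Theorem 3.** *There is a fixed $LR(1)$ language with the following property. If it can be steered within a factor $2$ under the uniform one-state HMM in total time $O(n^c)$, where $c\ge1$, then bounded monotone $(\max,+)$-convolution takes time $O(r^c\log^cr)$. The same holds for a fixed $LL(1)$ language and a fixed two-state HMM that is not positive.*

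Thus neither hypothesis of Theorem 2 can be dropped without a near-linear algorithm for this convolution.

*Proof.* Take 16 tokens, some of them unused. Consider the following $LL(1)$ rules, started from the stack $H\bot$:

$$H\to\mathtt i\,HI\mid\mathtt s\,HS\mid\mathtt e\,HE\mid\mathtt w\,Y,\qquad Y\to\mathtt w\,Y\mid\mathtt g,$$

$$I\to\mathtt a\mid\mathtt b,\qquad S\to\mathtt c\,S'\mid\mathtt d,\qquad S'\to\mathtt c,\qquad E\to\mathtt f,\qquad\bot\to\mathtt{eos}.$$

Add one side condition: after a $\mathtt d$, neither $\mathtt b$ nor $\mathtt c$ may occur until the next $\mathtt f$.

A DPDA can enforce this condition with one bit of control, which gives an $LR(1)$ language. Alternatively, a two-state HMM can enforce it by moving the probability of the forbidden tokens to an unused token. In both versions, each valid completion $y$ below has probability $16^{-|y|}$.

Shift the sequences so that $A_0=B_0=0$, and put $K=\lceil2\log_2(r+1)\rceil+3$. Encode $A$ by the stack segment

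$$S\,I^{k_1}\,S\,I^{k_2}\cdots S\,I^{k_r}\,E,\qquad k_i=K(A_i-A_{i-1})+4,$$

and let $h_A$ be its height. A completion of this segment removes the first $i$ copies of $S$ by $\mathtt{cc}$ and the others by $\mathtt d$, for some $0\le i\le r$. It has length $h_A+i$. For each $i$ there are $2^{k_1+\dots+k_i}=2^{KA_i+4i}$ such completions, with total probability $16^{-h_A}2^{KA_i}$.

Encode $B$ in the same way. Use the tokens $\mathtt i,\mathtt s,\mathtt e$ to place both segments above $\bot$. These segments and $\bot$ have total height $h=O(r\log r)$, and the prefix has $h-1$ tokens.

Set $n=2h+2r+1$ and feed $\mathtt w$ repeatedly. After $2r+1-m$ copies of $\mathtt w$, where $0\le m\le2r$, the candidate $\mathtt g$ leaves a budget of $h+m$. Its value is

$$G_m=16^{-h}\sum_{i+j\le m}2^{K(A_i+B_j)}.$$

By monotonicity, the largest exponent is $KC_m$. Hence

$$2^{KC_m}\le16^hG_m\le(r+1)^22^{KC_m}.$$

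Since $2^K>4(r+1)^2$, an estimate of $G_m$ within a factor $2$ determines $C_m$. ∎

Reporting only ratios between candidates does not avoid this reduction. Let $G'_m$ be the value of $\mathtt w$ at the same step. Then $G_0=16^{-h}$, $G'_0=0$ and $G'_m=(G_{m-1}+G'_{m-1})/16$. Ratios $G_m/G'_m$ with error $1/(4r)$ therefore recover every $G_m$ within a factor $2$.

## 7 Related work

Collura et al. (2026) enforce token budgets for context-free constraints through distances to acceptance, without computing completion probabilities. Dang et al. (2026) combine budgets with HMMs for finite automata. Sun and Meel (2026) approximate HMM probabilities for nondeterministic finite automata.

Several of our tools come from elsewhere:

- Approximating cumulative sequences is the sum-approximation method used for counting knapsack solutions by Gawrychowski et al. (2018) and Feng and Jin (2025).
- The random prime and the refinement of segments in Appendix B.1 come from Chi et al. (2022); see also Bringmann et al. (2024).
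- Epochs of doubling length are familiar from online multiplication (Fischer and Stockmeyer, 1974).
- The exchange of tails in Appendix C resembles the complementary encodings of Jerrum and Sinclair (1989).
- Unary encodings of monotone sequences occur in jumbled indexing (Chan and Lewenstein, 2015), and encoding a maximum by a sum of exponentials is standard.

Our contributions are the reduction of online steering to these offline products, the near log-concavity of $LL(k)$ completions, and the hard language.

Alman and Vassilevska Williams (2026) refuted the quadratic hardness hypothesis for general $(\min,+)$-convolution. Theorem 3 is a reduction and does not rely on that hypothesis. It does not prove an unconditional lower bound.

## 8 Future areas of research

Our bounds are amortized, and we have not implemented the algorithms. They are polynomial in $\mu$ and $\ell$, so the gain is for budgets that are long relative to these parameters. Contrived grammars can make $\ell$ exponential in their size.

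We also use the fact that the budget is an upper bound. Requiring exactly $n$ tokens destroys monotonicity, and we do not know the finite-precision cost of that variant.

Finally, Lemma 1(b) applies whenever the gap is small. It would be useful to characterize the DPDAs whose gaps are polylogarithmic under every positive HMM.

## A Dynamic programming for the cache

For a grammar, the identity $M_\gamma=X\sum_{\gamma\to aU}T_aM_U$ determines each coefficient from coefficients of lower degree.

For an automaton, write $M_\gamma[q]$ for the block of rows with control state $q$. If $(q,\gamma)$ has an $\epsilon$-move to $(q',U)$, then $M_\gamma[q]=M_U[q']$. Otherwise $M_\gamma[q]=X\sum T_aM_U[q']$, summed over its reading moves $(a,q',U)$. These are the recurrences of Scribner et al. We iterate them from zero, modulo $X^{D+1}$.

After $i$ rounds, we have counted exactly the runs whose recursive decomposition has depth at most $i$. Two strictly nested subruns cannot start from the same $(q,\gamma)$ and read the same number of tokens. If they did, they would read the same word, and determinism would make them equal. So $|Q||\Gamma|(D+1)$ rounds suffice.

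Each coefficient is a sum of entries of $T_y$ over distinct words of one length at most $D$. It therefore has $O(\beta D)$ bits.

## B Derivation of the multiplication bounds

### B.1 Counting witnesses

**Claim.** *Let $a,b,c$ be nondecreasing integer arrays on $[0,L]$ with absolute values at most $M$. Let $u_i,v_j$ be $O(P)$-bit integers, where $\log(M(L+2))=O(P)$. All the sums*

$$\sum_{i+j=k}u_iv_j\,\mathbb 1[a_i+b_j=c_k],\qquad 0\le k\le L,$$

*can be computed exactly in expected time $(L+1)\sqrt M\cdot\mathrm{poly}(P)$.*

*Proof.* We may assume that $M$ exceeds a fixed constant. Choose a random prime $p\in[\sqrt M,2\sqrt M]$. Multiply $\sum u_iX^iY^{a_i\bmod p}$ by $\sum v_jX^jY^{b_j\bmod p}$. Within the stated time, this gives the sums with equality replaced by congruence modulo $p$. It remains to subtract the pairs for which $a_i+b_j-c_{i+j}$ is a nonzero multiple of $p$.

For a power of two $\sigma\le2M$, cut $[0,L]$ into maximal segments on which

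$$\lfloor a_i/\sigma\rfloor,\quad\lfloor b_i/\sigma\rfloor,\quad\lfloor c_i/\sigma\rfloor,\quad\lfloor iM/(\sigma(L+1))\rfloor$$

are all constant. There are $O(n_\sigma)$ segments, where $n_\sigma=\min(L+1,M/\sigma)$.

A *cell* is a nonempty set $\{(i,j):i\in I,\ j\in J,\ i+j\in K\}$, where $I,J,K$ are segments. The cells are cut out by $O(n_\sigma)$ lines in the plane, so there are $O(n_\sigma^2)$ of them. Halving $\sigma$ splits each segment, and hence each cell, into $O(1)$ parts.

On a cell, the three floor values confine $a_i+b_j-c_{i+j}$ to a known interval of $3\sigma-2$ integers. Call the cell *suspect* if this interval contains a nonzero multiple of $p$. The intervals are nested under splitting. We can therefore find all suspect cells by starting at the largest scale and splitting only suspect cells.

A nonzero integer of size $O(M)$ has $O(1)$ prime factors that are at least $\sqrt M$. So a cell is suspect with probability $O(\sigma\log M/\sqrt M)$. Since $n_\sigma^2\le(L+1)M/\sigma$, each scale has $O((L+1)\sqrt M\log M)$ suspect cells in expectation.

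At $\sigma=1$, the suspect cells consist of exactly the pairs to be subtracted. Each is handled by one convolution of length $O(1+(L+1)/M)$. Since $n_1^2(1+(L+1)/M)\le2(L+1)M$, their expected total length is also $O((L+1)\sqrt M\log M)$. ∎

### B.2 Derivation of Lemma 1(a)

Remove the leading zeros of $F$ and $G$, shift the output accordingly, and cut both arrays to the length still needed. Put

$$a_i=\lceil\log_2F(i)\rceil,\qquad b_j=\lceil\log_2G(j)\rceil,\qquad c_k=\max_{i+j=k}(a_i+b_j).$$

All three arrays are nondecreasing on $[0,L]$.

First we find $c$. Shift $a$ and $b$ to be nonnegative, and recursively solve the same problem for $\lfloor a/2\rfloor$ and $\lfloor b/2\rfloor$, obtaining $c'$. Then $c_k-2c'_k\in\{0,1,2\}$. Three uses of the claim, with unit weights and targets $2c'$, $2c'+1$ and $2c'+2$, determine $c$. The recursion has depth $O(\log(R+1))$. We then undo the shift.

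By (3), $(F\star G)(k)\ge2^{c_k-2}$. Write $f_i=u_i2^{a_i}$ and $G(j)=v_j2^{b_j}$, so that $u_i,v_j\in[0,1]$. Round $u_i$ and $v_j$ to $P'=P+\lceil\log_2(L+1)\rceil+6$ binary places, and discard the terms with $a_i+b_j<c_k-P'$.

The total change in $\sum_{i+j=k}f_iG(j)$ is at most $2(L+1)2^{c_k-P'}$, which is within the allowed error. The remaining terms are summed by the claim, using the targets $c,c-1,\dots,c-P'$. ∎

### B.3 Derivation of Lemma 1(b)

Remove leading zeros and define $a,b$ as above. We may assume $L\ge1$. Let $\varphi,\psi$ be the least concave majorants of $a,b$. Put

$$\chi(k)=\max_{i+j=k}(\varphi(i)+\psi(j)),\qquad0\le k\le2L.$$

This concave sequence is found by merging the slopes of $\varphi$ and $\psi$. By (3) and the gap assumption, $(F\star G)(k)\ge2^{\chi(k)-2\Delta-2}$ for $k\le L$. So it suffices to get each term $f_iG(j)$ with additive error $O(2^{\chi(i+j)-K})$, where $K=2\Delta+P+\log_2(L+1)+O(1)$.

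**Tilting.** Define breakpoints $0=k_0<k_1<\dots\le L$ as follows. Given $k_r$, put

$$\theta_r=\chi(k_r+1)-\chi(k_r),\qquad\tau_r(k)=\chi(k_r)+\theta_r(k-k_r),\qquad e_r=\tau_r-\chi\ge0.$$

Let $k_{r+1}$ be the first $k\in(k_r,L]$ with $e_r(k)>K$, if there is one.

Let $\varphi_r(i)$ be $\varphi(i)-\theta_ri$ minus the maximum of that expression, and define $\psi_r$ likewise. These two maxima sum to $\max_k(\chi(k)-\theta_rk)=\tau_r(0)$. Hence

$$\varphi(i)+\psi(j)=\tau_r(i+j)+\varphi_r(i)+\psi_r(j),\qquad\varphi_r,\psi_r\le0.$$

To compute the outputs from $k_r$ up to the next breakpoint, or through $L$ if there is none, keep only the intervals $I_r=\{\varphi_r\ge-2K\}$ and $J_r=\{\psi_r\ge-2K\}$. On them, round

$$f_i\,2^{\varphi_r(i)-\varphi(i)}\qquad\text{and}\qquad G(j)\,2^{\psi_r(j)-\psi(j)}$$

to $\lceil2K\rceil$ binary places. These numbers lie in $[0,1]$. Convolve them exactly, and multiply output $k$ by $2^{\tau_r(k)}$.

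Each rounded or omitted term contributes error $O(2^{\tau_r(k)-2K})$. This is $O(2^{\chi(k)-K})$, because $e_r(k)\le K$ on these outputs. The cost is $(|I_r|+|J_r|)\cdot\mathrm{poly}(K)$.

**Total length.** If $\psi_r(j^*)=0$ and $i\in I_r$, then $e_r(i+j^*)\le2K$. So $|I_r|$, and likewise $|J_r|$, is at most $|\{k:e_r(k)\le2K\}|$. We show that each $k$ lies in $O(\log(L+1))$ of these sets.

If $k\ge k_{r+2}$, concavity gives $e_r(k)\ge e_r(k_{r+1})+e_{r+1}(k_{r+2})>2K$. Thus at most two indices $r$ with $k_r\le k$ qualify.

If $k<k_r$, summing differences of slopes gives

$$e_r(k)\ \ge\sum_{t<r:\ k_t>k}(\theta_t-\theta_{t+1})(k_t-k).$$

Moreover $(\theta_t-\theta_{t+1})(k_{t+1}-k_t)\ge e_t(k_{t+1})>K$. So a summand exceeds $K$ unless $k_{t+1}-k>2(k_t-k)$, and this doubling happens at most $\log_2L$ times. If $e_r(k)\le2K$, the sum therefore has at most $\log_2L+1$ terms.

The intervals thus have total length $O(L\log(L+1))$, which proves the bound. ∎

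## C Proof that $LL(k)$ completions are nearly log-concave

We prove Lemma 2. Let $W=\gamma_1\cdots\gamma_h$ and write $M_i^{(j)}=[X^j]M_{\gamma_i}$. For $\mathbf j=(j_1,\dots,j_h)\in[1,D]^h$, put

$$|\mathbf j|=\sum_ij_i,\qquad w(\mathbf j)=e_z^{\top}M_1^{(j_1)}\cdots M_h^{(j_h)}v,$$

where $e_z$ is a unit vector and $v$ is a unit vector or $\mathbf 1$. The sequence in question is $F(m)=\sum_{|\mathbf j|\le m}w(\mathbf j)$.

For $\theta\ge0$, let $\Phi(\theta)=\sum_{\mathbf j}w(\mathbf j)2^{-\theta|\mathbf j|}$. Let $\Pr_\theta$ be the distribution on tuples proportional to the terms of this sum. The function

$$\varphi(m)=\inf_{\theta\ge0}\bigl(\log_2\Phi(\theta)+\theta m\bigr)$$

is concave and is at least $\log_2F(m)$. Fix $m$ with $F(m)>0$. We must show that $\varphi(m)\le\log_2F(m)+\Delta$.

If $\Pr_0(|\mathbf j|\le m)\ge1/2$, then $\theta=0$ proves this. Assume otherwise.

### C.1 A bounded tilt puts the median at $m$

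Let $j_i^0$ be the least degree with $M_i^{(j_i^0)}\ne0$. By positivity, every entry of this matrix is at least $2^{-\lambda}$. Every entry of any $M_i^{(j)}$ is at most $1$. So replacing $j_i$ by $j_i^0$ reduces $w$ by a factor of at most $2^\lambda$. For $\theta\ge1$ this gives

$$\Pr\nolimits_\theta(j_i>j_i^0)\le\sum_{r\ge1}2^{\lambda-\theta r}\le2^{\lambda+1-\theta}.$$

At $\theta^*=\lambda+2+\log_2h$, a union bound shows that all $j_i$ equal $j_i^0$ with probability at least $1/2$. Also $\sum_ij_i^0\le m$, because $F(m)>0$. By continuity, some $\theta\in[0,\theta^*]$ has $\Pr_\theta(|\mathbf j|\le m)=1/2$. Fix this $\theta$.

### C.2 Exchanging tails changes weights by a bounded factor

The entries of each $T_a$ lie in $[2^{-\beta},1]$. By considering the last token of each word, we see that for $i\ge1$ the entries of the row vector $e_z^\top M_1^{(j_1)}\cdots M_i^{(j_i)}$ are within a factor $2^\beta$ of one another. Thus $w(\mathbf j)$ lies between $\rho\kappa$ and $2^\beta\rho\kappa$. Here $\rho$ is the least entry of that row vector, and $\kappa$ is the sum of the entries of the remaining column vector.

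The number $\rho$ depends only on the first $i$ coordinates, and $\kappa$ depends only on the others. Exchanging the first $i$ coordinates of two tuples therefore changes the product of their weights by a factor of at most $2^{2\beta}$.

This exchange is an involution on pairs, and it preserves their total length. Consequently, if $\mathbf j,\mathbf j'$ are independent samples from $\Pr_\theta$, the hybrid

$$\mathbf j^{(i)}=(j'_1,\dots,j'_i,j_{i+1},\dots,j_h)$$

has a distribution bounded pointwise by $2^{2\beta}\Pr_\theta$. This also holds for $i=0$.

### C.3 Some hybrid lands just below the budget

With probability $1/4$ we have $|\mathbf j|\le m<|\mathbf j'|$. The hybrids lead from $\mathbf j$ to $\mathbf j'$, and consecutive ones differ in length by less than $D$. On this event, some $i<h$ therefore has $m-D<|\mathbf j^{(i)}|\le m$. A union bound gives

$$\Pr\nolimits_\theta(m-D<|\mathbf j|\le m)\ge\frac{2^{-2\beta}}{4h}.$$

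Undoing the tilt, we obtain

$$F(m)\ \ge\ \Phi(\theta)\,2^{\theta(m-D)}\,\frac{2^{-2\beta}}{4h}\ \ge\ 2^{\varphi(m)-\theta^*D-2\beta-2-\log_2h}\ =\ 2^{\varphi(m)-\Delta}.$$

This proves Lemma 2. ∎
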